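# Generic limits of linearization for bilinear factorizations subject to monomial equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sørensen, De Lathauwer and Sidiropoulos gave a rank condition under which a factorization $\mathbf X=\mathbf A\mathbf S^T$, with $\mathbf S$ of full column rank and monomial equality constraints on the columns of $\mathbf A$, is unique and can be computed by an eigenvalue decomposition. We ask for how many terms this condition holds when the columns of $\mathbf A$ are generic points of a monomially parametrized (toric) variety and all constraints of a fixed degree $L$ are used. For every such variety, we show that the answer equals a combinatorial covering number, up to a factor depending only on $L$. For $N$ independent quadratic constraints, a dimension count allows about $\sqrt{2N}$ terms. We prove that a constant times $N^{2/5}$ terms are always reached, and we construct models showing that the exponent $2/5$ is optimal. If all constraints of degree three are used, the worst-case exponent remains $2/5$. In degrees four and five it is exactly $4/9$, and in every fixed degree it is less than $1/2$.

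*Keywords:* tensor, bilinear factorization, monomial, generic uniqueness, toric variety, covering number.

*2010 MSC:* 15A23, 15A69, 14M25

## 1. Introduction

Many algebraic methods in signal processing recover structured vectors from their span. The standard example is the Canonical Polyadic Decomposition (CPD) of a tensor with one factor matrix of full column rank. There the structured vectors are rank-one matrices, and linearizing their $2\times2$ minors gives both a uniqueness condition and an algorithm [1, 2]. Sørensen, De Lathauwer and Sidiropoulos [3] carried this approach over to factorizations

$$\mathbf X=\mathbf A\mathbf S^T,\qquad \mathbf A\in\mathbb C^{I\times R},\quad \mathbf S\in\mathbb C^{K\times R},\tag{1}$$

in which every column of $\mathbf A$ satisfies $N$ monomial equality constraints

$$x_{p_1}\cdots x_{p_L}=x_{s_1}\cdots x_{s_L}.\tag{2}$$

Their condition requires a matrix with $N$ rows and $\binom{R+L-1}{L}-R$ columns to have full column rank. This forces $R=O(N^{1/L})$. In this paper we determine the order of the largest $R$ for which the condition actually holds, for generic columns given by a monomial parametrization.

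An example shows that counting rows can be misleading. Let $h=\mu^2$, with $\mu$ a positive integer. Consider a uniform linear array of $3h$ sensors, together with $\mu$ sensor pairs of spacing $\delta$ for each odd $\delta<2h$. The pairs have unknown gains and positions. A column of $\mathbf A$ then has the entries

$$u_k=st^k\quad(0\le k<3h),\qquad b_{\delta,i}=v_{\delta,i},\quad c_{\delta,i}=v_{\delta,i}t^\delta\quad(1\le i\le\mu).\tag{3}$$

There are at least $h^{5/2}$ independent constraints $u_{k+\delta}b_{\delta,i}=u_kc_{\delta,i}$. However, they all become trivial when the $3h$ entries $u_k$ vanish. As a result, the condition holds for only $O(h)$ terms. We will prove that no model with this many quadratic constraints does worse, up to a constant.

The closest earlier result is due to Johnston, Lovitz and Vijayaraghavan [4, Theorem 2]. They consider an irreducible conic variety in $\mathbb C^I$ that is cut out by $N$ independent forms of degree $L$ and has no equations of degree $L-1$. They prove that linearization generically succeeds up to order $N/I^{L-1}$ terms, and up to $N/I$ terms when $L=2$. This has the right order when $N$ is comparable to $I^L$. It gives nothing for sparse systems, such as $N$ quadratic constraints on disjoint sets of entries. Dastidar, Weicht and Wein [5] improved the constant for rank-one matrices. Generic uniqueness itself, without an efficient algorithm, can hold for many more terms [4, 6].

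Our bounds are restricted to monomial models, and the constants in the lower bounds are not explicit. On the other hand, they have the right order for every such model, do not involve $I$, and allow equations of lower degree. The proofs borrow covers from Kahn and Kalai [7], spread distributions from Talagrand [8], and the removal of a common core from work on the sunflower lemma [9]. The passage from a decomposition to a cover of leading exponents is in the spirit of [10].

The remainder of this section fixes the notation and recalls the condition of [3]. Section 2 introduces the covering number, and Section 3 develops the tools for the lower bound. Our first contribution, Theorem 4.4, shows that the covering number determines the generic number of terms up to a constant. Our second contribution, Theorem 5.4, gives the worst-case exponents $2/5$ and $4/9$.

### 1.1. Notation

We write $[p]=\{1,\dots,p\}$. For $\alpha\in\mathbb Z^p$ and $J\subseteq[p]$, the subvector indexed by $J$ is $\alpha_J$, and $y^\alpha=\prod_r y_r^{\alpha_r}$. For monomials, $b\mid m$ always means that $b$ divides $m$. A *word* is a monomial with an ordering of its factors, and $m[E]$ is the product of the factors in a set $E$ of positions. A monomial is *mixed* if it involves at least two different variables. An *atom* of a random variable is the probability of one of its values. A property holds *generically* if it holds on a nonempty Zariski open set.

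### 1.2. Monomial models

#### 1.2.1. Definition

A *monomial model* is given by distinct vectors $w_1,\dots,w_I\in\mathbb Z^d$. Its columns are the nonzero multiples of

$$\mathbf a(t)=[t^{w_1},\dots,t^{w_I}]^T,\qquad t\in(\mathbb C\setminus\{0\})^d.$$

The *weight* of $m=x_{i_1}\cdots x_{i_j}$ is $w(m)=w_{i_1}+\dots+w_{i_j}$. We write $m\sim m'$ if $m$ and $m'$ have the same degree and weight. The valid constraints (2) are exactly the equations $m=m'$ with $m\sim m'$.

We call $m$ *ambiguous* if $m\sim m'$ for some $m'\ne m$. An unambiguous monomial is determined by its degree and weight, and its divisors are unambiguous as well.

Let $\mathcal I_L$ be the span of the binomials $m-m'$ of degree $L$ with $m\sim m'$, and let $N_L=\dim\mathcal I_L$. Thus $N_L$ is the number of independent constraints of degree $L$.

#### 1.2.2. Uniqueness condition

Let $L\ge2$ and $\mathbf A=[\mathbf a(t_1),\dots,\mathbf a(t_R)]$. For $f\in\mathcal I_L$, the form $f(\mathbf A\mathbf z)$ in $z_1,\dots,z_R$ contains only mixed monomials. By [3, Lemma 4.2], the row of the matrix $\mathbf G^{(N,L)}_{\rm MEC}$ associated with a constraint $f$ lists the coefficients of this form. When all constraints of degree $L$ are used, that matrix therefore has full column rank if and only if

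$$\{f(\mathbf A\mathbf z): f\in\mathcal I_L\}\ \text{ contains every mixed monomial of degree }L.\tag{4}$$

**Theorem 1.1** ([3, Lemma 4.3, Theorem 4.5 and Section 5.2]). *If (4) holds, then $\mathbf A$ has full column rank. If $\mathbf S$ also has full column rank, then the constrained factorization (1) is unique up to scaling and permutation, and it can be computed by an eigenvalue decomposition.*

Let $R_L$ be the largest $R$ for which (4) holds generically. For $R=1$ the condition is vacuous, so $R_L\ge1$. Omitting constraints only deletes rows of the matrix. Hence our upper bounds on $R_L$ apply to every list of constraints of degree $L$.

**Lemma 1.2.** *Condition (4) holds generically for every $R\le R_L$. Moreover, $R_L\le R_{L+1}$.*

*Proof.* Setting $z_R=0$ in (4) gives the condition for $R-1$ columns. Next, suppose that (4) holds in degree $L$. Since $\mathbf A$ has full column rank, each $z_r$ is a linear form in $\mathbf A\mathbf z$. Every mixed monomial of degree $L+1$ is some $z_r$ times a mixed monomial of degree $L$. Hence (4) holds in degree $L+1$. □

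## 2. Link between the rank condition and covers of monomials

**Definition 2.1.** The *covering number* $\kappa_L$ is the least integer $q\ge1$ for which there are sets $\mathcal B_1,\dots,\mathcal B_L$ with the following properties:

1. $\mathcal B_i$ consists of at most $q^i$ monomials of degree $i$;
2. every ambiguous monomial of degree at most $L$ is divisible by a member of some $\mathcal B_i$.

**Proposition 2.2.** *Every monomial model satisfies $R_L\le4\,L!\,\kappa_L$.*

*Proof.* Let $R=R_L$ and $q=\kappa_L$. We may assume that $R\ge2q$. The space $\mathcal I_L$ lies in the ideal generated by the cover. The space in (4) therefore has dimension at most $\sum_{i=1}^Lq^iR^{L-i}\le2qR^{L-1}$. There are at least $(R^L-R)/L!\ge R^L/(2\,L!)$ mixed monomials. Comparing the two bounds gives the claim. □

For the converse we need a witness that no small cover exists.

**Lemma 2.3.** *Let $q\ge1$ be an integer with $2^{L+1}q<\kappa_L$. Then for some $j\le L$ there is a random ambiguous monomial $m$ of degree $j$ such that $\Pr(b\mid m)\le q^{-\deg b}$ for every monomial $b$.*

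*Proof.* For each $j\le L$, choose a maximal set $\mathcal M_j$ of ambiguous monomials of degree $j$ such that each $b$ with $1\le\deg b\le j$ divides at most $q^{j-\deg b}$ of them. If $|\mathcal M_j|\ge q^j$ for some $j$, the uniform distribution on $\mathcal M_j$ has the required property.

Suppose that $|\mathcal M_j|<q^j$ for all $j$. Call $b$ saturated for $j$ if it divides exactly $q^{j-\deg b}$ members of $\mathcal M_j$. Members of $\mathcal M_j$ are saturated. By maximality, every other ambiguous monomial of degree $j$ has a saturated divisor. A monomial of degree $j$ has at most $2^j$ divisors, so at most $2^jq^i$ monomials of degree $i$ are saturated for $j$. Taking the union over $j$ gives $\kappa_L\le2^{L+1}q$, a contradiction. □

## 3. Spread distributions and rational functions

### 3.1. Definitions and properties

We will argue along a sequence of models. All objects in Sections 3 and 4 may depend on a suppressed index $\nu\to\infty$, and $o(\cdot)$ and $O(\cdot)$ refer to this limit. We are given a scale $\rho=\rho_\nu\ge1$. Random variables take finitely many values for each $\nu$. A random variable is *constant* if it takes one value for each $\nu$. Degrees of random monomials are fixed.

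A *restriction* consists of passing to a subsequence and conditioning on events whose probabilities are bounded away from zero.

A random monomial $m$ is *spread* if

$$\Pr(b\mid m)=o(\rho^{-\deg b})\quad\text{uniformly over monomials }b\ne1.$$

A random vector $\alpha\in\mathbb Z^p$ is *spread* if the atoms of $\alpha_J$ are uniformly $o(\rho^{-|J|})$ for each nonempty $J\subseteq[p]$. Both properties survive restriction. Divisors of spread monomials are spread.

**Lemma 3.1.**

*(i) Let $\xi$ be a random variable and let $s=s_\nu\ge1$. After a restriction, either $\xi$ takes $O(s)$ values, or its atoms are uniformly $o(1/s)$.*

*(ii) Let $P$ be a random monomial. After a restriction, we can write $P=uV$, where $u$ takes $O(\rho^{\deg u})$ values and $V$ is spread conditionally on $u$, uniformly in the value of $u$.*

*Proof.* (i) Consider the event that $\xi$ takes a value of probability at least $1/(Cs)$. There are at most $Cs$ such values. If, for some fixed $C$, the probability of this event does not tend to zero, restrict to it. Otherwise its probability still tends to zero when $C=C_\nu\to\infty$ slowly enough. Then restrict to its complement.

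(ii) Let $k\ge0$ be the largest integer such that, after some restriction, $P$ has a divisor $u$ of degree $k$ taking $O(\rho^k)$ values. Make this restriction.

For $k'>k$ and fixed $C$, only $O(\rho^{k'})$ monomials $v$ of degree $k'$ satisfy $\Pr(v\mid P)\ge1/(C\rho^{k'})$. By maximality of $k$, the probability that $P$ has such a divisor tends to zero. As in (i), we can restrict so that $\Pr(v\mid P)=o(\rho^{-\deg v})$ whenever $\deg v>k$.

Finally, discard the values of $u$ of probability less than $\varepsilon\rho^{-k}$. For a small constant $\varepsilon>0$, this removes at most half of the mass. Put $V=P/u$. For $b\ne1$, the conditional probability of $b\mid V$ given $u=u_0$ is at most $\Pr(u_0b\mid P)/\Pr(u=u_0)=o(\rho^{-\deg b})$. □

### 3.2. Small spaces

Fix $p$ and let $\mathbb F=\mathbb C(y_1,\dots,y_p)$. We call $\mathcal U\subseteq\mathbb F$ *small* if

$$\mathcal U=\sum_{\emptyset\ne J\subseteq[p]}U_J,$$

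where $U_J$ is a vector space of dimension $O(\rho^{|J|})$ over the field $\mathbb C(y_r:r\notin J)$. The *leading exponent* of a nonzero rational function is the lexicographically largest exponent of its numerator minus that of its denominator.

**Lemma 3.2.** *The leading exponent of a random nonzero element of a small space is not spread.*

*Proof.* Suppose that the leading exponent $\alpha$ is spread. Choose integers $n$ with $n/\rho\to\infty$ such that the atoms of each $\alpha_J$ are at most $n^{-|J|}$. For each value $\beta$ of $\alpha$, choose $g_\beta\in\mathcal U$ with leading exponent $\beta$ and leading coefficient one.

Evaluate these functions on a generic grid $Y_1\times\dots\times Y_p$ with $|Y_r|=n$. A function independent of $y_J$ is specified on the grid by $n^{p-|J|}$ numbers. Therefore

$$\operatorname{rank}\,[g_\beta(y)]_{\beta,y}\le\sum_{J\ne\emptyset}O(\rho^{|J|})\,n^{p-|J|}=o(n^p).\tag{5}$$

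Multiply $Y_r$ by $\tau^{e_r}$, with $e_1\gg\dots\gg e_p>0$. Divide row $\beta$ by $\tau^{\sum_r e_r\beta_r}$ and let $\tau\to\infty$. The matrix tends to $[y^\beta]_{\beta,y}$. Thus the bound (5) holds for this monomial matrix on a generic grid, and hence on every grid with nonzero entries.

Now draw the $pn$ grid entries independently and uniformly from the unit circle. Define the positive semidefinite $n^p\times n^p$ matrix

$$\mathbf Z(y,y')=\sum_\beta\Pr(\alpha=\beta)\,y^\beta\,\overline{y'^{\,\beta}}.$$

Its trace is $n^p$, and its rank is at most that of $[y^\beta]$. Suppose that two grid points differ exactly in the coordinates $J$. Then the mean of $|\mathbf Z(y,y')|^2$ equals $\Pr(\alpha_J=\alpha'_J)\le n^{-|J|}$, where $\alpha'$ is an independent copy of $\alpha$. There are at most $n^{p+|J|}$ such pairs. Hence some grid has $\|\mathbf Z\|_F^2\le2^pn^p$. For that grid,

$$\operatorname{rank}\mathbf Z\ge(\operatorname{tr}\mathbf Z)^2/\|\mathbf Z\|_F^2\ge2^{-p}n^p,$$

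which contradicts (5). □

It follows that a spread term can occur in an element of a small space only if it cancels exactly.

**Lemma 3.3.** *Let $s$ be fixed, let $\omega_1,\dots,\omega_s\in\mathbb F$ be nonrandom, and let $\alpha^{(1)},\dots,\alpha^{(s)}\in\mathbb Z^p$ be random, with $\alpha^{(1)}$ spread. Suppose that $\sum_k\omega_ky^{\alpha^{(k)}}$ always lies in a small space. After a restriction, there is a nonrandom set $\mathcal C\subseteq[s]$ containing $1$ such that $\alpha^{(k)}-\alpha^{(1)}$ is constant for each $k\in\mathcal C$, and*

$$\sum_{k\in\mathcal C}\omega_ky^{\alpha^{(k)}}=0.$$

*Proof.* By Lemma 3.1(i), we can restrict so that each difference $\alpha^{(k)}-\alpha^{(l)}$ is either constant or has atoms $o(1)$. Having constant difference is an equivalence relation. The sum over one class has the form $\omega y^\alpha$, where $\omega$ is nonrandom and $\alpha$ is an exponent from the class. Suppose that $\omega\ne0$ for the class of $1$.

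Drop the classes with $\omega=0$. Apply Lemma 3.1(i) to each $\alpha_J$ in each remaining class. If some $\alpha_J$ takes $O(\rho^{|J|})$ values, adjoin the functions $\omega y_J^{\alpha_J}$ to $U_J$ and drop that class too. The enlarged space is small and contains the sum of the classes that are left. These classes all have spread exponents, and they include the class of $1$.

Their leading exponents are pairwise distinct with probability tending to one. Restrict so that they are distinct and the same class always has the largest one. The total is then nonzero and has a spread leading exponent, contradicting Lemma 3.2. □

## 4. Generic identifiability condition

Theorem 4.4 below is proved by contradiction, and Sections 4.1 and 4.2 work in the following setting. We fix $L$ and a sequence of models with $d=1$, and we put $\rho=R_L+1$. We assume that some subsequence carries a spread random ambiguous monomial of degree at most $L$. Let $j\ge2$ be the least degree for which this happens, and pass to such a subsequence. Minimality gives

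$$\text{a spread monomial of degree less than }j\text{ is unambiguous with probability }1-o(1).\tag{6}$$

### 4.1. A consequence of rank deficiency

Write

$$f\Big(\sum_r z_r\mathbf a(y_r)\Big)=\sum_\lambda g_\lambda(f)\,z^\lambda.$$

The Laurent polynomial $g_\lambda(f)$ involves only those $y_r$ with $\lambda_r>0$.

**Lemma 4.1.** *Along a subsequence, there are a fixed $p$ with $2\le p\le j$, a fixed nonempty set $\Lambda$ of vectors of $p$ positive integers with sum $j$, nonzero functions $\omega_\lambda\in\mathbb F$, and a small space $\mathcal U$, such that*

$$\sum_{\lambda\in\Lambda}\omega_\lambda\,g_\lambda(f)\in\mathcal U\qquad\text{for all }f\in\mathcal I_j.\tag{7}$$

*Proof.* By Lemma 1.2, condition (4) fails in degree $j$ for $\rho$ generic columns. Hence there are polynomials $\omega_\lambda(y_1,\dots,y_\rho)$, indexed by the mixed monomials $z^\lambda$ and not all zero, with $\sum_\lambda\omega_\lambda g_\lambda(f)=0$ for all $f\in\mathcal I_j$.

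Among the $\lambda$ with $\omega_\lambda\ne0$, choose one with largest support, and renumber so that this support is $[p]$. Substitute nonzero numbers for $y_{p+1},\dots,y_\rho$ in such a way that this $\omega_\lambda$ stays nonzero. Let $\Lambda$ index the terms with support $[p]$ and nonzero coefficient.

For any other term, the support of $\lambda$ misses a nonempty set $J\subseteq[p]$ and contains $[p]\setminus J$. It then has at most $|J|$ elements outside $[p]$. For each $J$ there are thus $O(\rho^{|J|})$ such $\lambda$, and their $g_\lambda(f)$ do not involve $y_J$. Let $U_J$ be the span of their coefficients $\omega_\lambda$ over $\mathbb C(y_r:r\notin J)$. This gives (7). There are finitely many possibilities for $p$ and $\Lambda$, so we can fix them along a subsequence. □

The *type* of a map $\pi:[j]\to[p]$ is the vector of the sizes of its blocks $\pi^{-1}(r)$. For a word $m$ of degree $j$, put $\alpha(m,\pi)=\big(w(m[\pi^{-1}(r)])\big)_{r\in[p]}$. Expanding the product gives

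$$g_\lambda(m)=\sum_{\pi\text{ of type }\lambda}y^{\alpha(m,\pi)}.\tag{8}$$

### 4.2. Ties

Terms of different types in (7) may cancel, because we have no control over the $\omega_\lambda$. We will show that such a cancellation produces new constraints.

A *tie* is a pair $(P,P')$ of random monomials such that $P$ is spread, $w(P)-w(P')$ is constant, and

$$0\le\deg P'<\deg P<j,\qquad\deg P+\deg P'\le j.$$

**Lemma 4.2.** *Every tie satisfies $\deg P+\deg P'=j$. Moreover, after a restriction, $P'$ is spread and the following holds for two independent copies $(P_1,P_1')$ and $(P_2,P_2')$. The monomial $P_1P_2'$ is spread, $P_1P_2'\sim P_1'P_2$, and these two monomials differ with probability $1-o(1)$.*

*Proof.* By (6), we may restrict so that $P$ is unambiguous. Then $P'$ determines $P$, so the atoms of $P'$ are $o(\rho^{-\deg P})$. Write $P'=uV$ as in Lemma 3.1(ii). We have $\deg V\ge1$, since otherwise $P'$ would take only $O(\rho^{\deg P'})$ values.

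Draw $u$, and then draw two copies $(P_1,V_1)$ and $(P_2,V_2)$ independently given $u$. Put

$$m=P_1V_2,\qquad m'=V_1P_2.$$

With $c=w(P)-w(P')$, both monomials have weight $c+w(u)+w(V_1)+w(V_2)$. Hence $m\sim m'$. The monomial $P_1$ is spread, and $V_2$ is spread conditionally on the first copy. Summing over the factorizations of a divisor of $m$ shows that $m$ is spread.

With probability $1-o(1)$, the monomials $V_1$ and $V_2$ are coprime. If they are coprime and $m=m'$, then $P_1=vV_1$ for a monomial $v$ with

$$w(v)=c+w(u),\qquad\deg v=\deg P-\deg V>\deg u.$$

As a divisor of $P_1$, the monomial $v$ is unambiguous, so it is determined by $u$. There are thus $O(\rho^{\deg u})$ candidates for $v$. Each divides $P_1$ with probability $o(\rho^{-\deg v})$. Consequently $m\ne m'$ with probability $1-o(1)$.

Conditioning on $m\ne m'$ gives a spread ambiguous monomial of degree $\deg P+\deg P'-\deg u\le j$. Minimality of $j$ forces $u=1$ and $\deg P+\deg P'=j$. In particular $V=P'$ is spread and the two copies are independent. □

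From now on, $\lambda$ denotes a fixed element of $\Lambda$ that minimizes $\sum_r\lambda_r^2$.

**Lemma 4.3.** *Let $m\sim m'$ be random words of degree $j$ that always differ as monomials, with $m$ spread. Let $\pi$ be any fixed map of type $\lambda$. Then $p<j$, and after a restriction there is a tie $(m[E],m^*[E'])$. Here $m^*$ is a fixed one of the words $m,m'$, the position sets $E,E'$ are fixed, and $E$ is a union of blocks of $\pi$.*

*Proof.* By (6), restrict so that all proper divisors of $m$ are unambiguous. Since $p\ge2$, each block $m[\pi^{-1}(r)]$ is then determined by its weight. A value of $\alpha(m,\pi)_J$ therefore prescribes a divisor of $m$ of degree at least $|J|$. So $\alpha(m,\pi)$ is spread.

Insert $f=m-m'$ in (7) and expand using (8). Lemma 3.3 gives a set of terms that contains the term $(m,\pi)$, has constant exponent differences, and sums to zero.

Suppose that all these terms have type $\lambda$. After division by $\omega_\lambda$, the monomial $y^{\alpha(m,\pi)}$ must cancel against a term with a negative sign. Thus $\alpha(m,\pi)=\alpha(m',\pi')$ for some $\pi'$ of type $\lambda$. Corresponding blocks have equal degrees and weights, so they coincide. This gives $m=m'$, a contradiction.

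Hence $\alpha(m,\pi)-\alpha(m^*,\pi')$ is constant for some $m^*\in\{m,m'\}$ and some $\pi'$ of type $\lambda'\in\Lambda\setminus\{\lambda\}$. In particular $p<j$, because only one type exists when $p=j$.

For $T\subseteq[p]$, let $\lambda(T)=\sum_{r\in T}\lambda_r$, and define $\lambda'(T)$ likewise. By the choice of $\lambda$,

$$\sum_{T\subseteq[p]}\Big[\big(\lambda'(T)-\tfrac j2\big)^2-\big(\lambda(T)-\tfrac j2\big)^2\Big]=2^{p-2}\sum_r\big(\lambda_r'^2-\lambda_r^2\big)\ge0.$$

The summand equals $(\lambda(T)-\lambda'(T))(j-\lambda(T)-\lambda'(T))$. It must be nonnegative for some $T$ with $\lambda(T)\ne\lambda'(T)$. Replacing $T$ by its complement if necessary, we get

$$\lambda'(T)<\lambda(T),\qquad\lambda(T)+\lambda'(T)\le j.$$

Also $T\ne[p]$, so $\lambda(T)<j$. The sets $E=\pi^{-1}(T)$ and $E'=\pi'^{-1}(T)$ give the required tie. □

### 4.3. Condition based on the covering number

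**Theorem 4.4.** *For every $L\ge2$ there is a constant $\gamma_L>0$ such that every monomial model satisfies*

$$\gamma_L\,\kappa_L\le R_L\le4\,L!\,\kappa_L.$$

*In particular, suppose that $R\le\gamma_L\kappa_L$, the columns of $\mathbf A$ are generic in the model, and $\mathbf S$ has full column rank. Then (1) is unique and can be computed by the algorithm of [3], using all constraints of degree $L$.*

*Proof.* The upper bound is Proposition 2.2. We prove the lower bound in three steps.

*Step 1: Reduction to the setting above.* Choose an integer linear form on $\mathbb Z^d$ that is injective on the weights of all monomials of degree at most $L$. Applying it to the $w_i$ gives a model with $d=1$. The relation $\sim$ is unchanged in these degrees, so $\kappa_L$ and $\mathcal I_L$ are unchanged. The new columns are special columns of the old model, so $R_L$ does not increase. We may therefore assume that $d=1$.

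If the lower bound fails, there is a sequence of such models with $\kappa_L/\rho\to\infty$, where $\rho=R_L+1$. Lemma 2.3 gives a spread ambiguous monomial along a subsequence. We are thus in the setting of this section, with its minimal degree $j$.

*Step 2: Construction of new constraints.* Take a spread ambiguous monomial of degree $j$, and choose a different equivalent monomial for each of its values. Lemma 4.3 shows that $p<j$ and yields a tie $(P,P')$. By Lemma 4.2, we may assume that both $P$ and $P'$ are spread, with degrees $i$ and $j-i$, where $1\le j-i<i$.

Order their factors and take two independent copies. Form the words

$$m=P_1P_2',\qquad m'=P_1'P_2,$$

so that $P_1$ occupies positions $1,\dots,i$ of $m$. Since $p<j$, we can choose $\pi$ of type $\lambda$ with $\pi(1)=\pi(j)$. By Lemma 4.2, we may restrict to $m\ne m'$ and apply Lemma 4.3 again. We obtain a tie $(Q,Q')=(m[E],m^*[E'])$, with $E$ a union of blocks of $\pi$.

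*Step 3: Separation of the two copies.* Split $Q=Q_1Q_2$ and $Q'=Q_1'Q_2'$ according to the copy from which each position comes. Put $\xi_k=w(Q_k)-w(Q_k')$.

Before the last restrictions, $\xi_1$ and $\xi_2$ are independent, and their sum has an atom bounded away from zero. Hence each $\xi_k$ has such an atom. Since $\deg Q>\deg Q'$, we can choose $k$ with $\deg Q_k>\deg Q_k'$. Restrict copy $k$ so that $\xi_k$ is constant.

Suppose that $m^*=m$. Then $Q_k$ and $Q_k'$ are subwords of the same word, which has degree less than $j$. Deleting their common positions gives a tie of total degree less than $j$. This contradicts Lemma 4.2.

Suppose instead that $m^*=m'$. Then one of $Q_k,Q_k'$ is a subword of $P_k$, and the other is a subword of $P_k'$. They form a tie, so their total degree is $j$ by Lemma 4.2. They must therefore be the whole words. Because $\deg Q_k>\deg Q_k'$, this forces $k=1$, $Q_1=P_1$ and $Q_1'=P_1'$. The bound $\deg Q+\deg Q'\le j$ now shows that $Q_2$ is empty.

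Thus $E=\{1,\dots,i\}$. This set contains $1$ but not $j$, although it is a union of blocks and $\pi(1)=\pi(j)$. The contradiction completes the proof. □

## 5. Applications

### 5.1. Application: Dense and sparse systems of constraints

**Corollary 5.1.** *Consider a monomial model and a degree $L\ge2$.*

*(i) We have $R_L\ge\gamma_LN_L/(LI^{L-1})$.*

*(ii) Suppose that there are $n$ distinct ambiguous monomials of degree $L$, and that each variable divides at most $\Delta$ of them. Then $R_L\ge\gamma_L\,(n/(L\Delta))^{1/L}$.*

*Proof.* Let $q=\kappa_L$, and note that $q\le I$. For (i), $N_L$ is at most the number of ambiguous monomials of degree $L$, which is at most $\sum_iq^iI^{L-i}\le LqI^{L-1}$. For (ii), the cover has at most $Lq^L$ members, and each divides at most $\Delta$ of the given monomials. In both cases, apply Theorem 4.4. □

Part (i) recovers the order of the bound in [4] for monomial models, with no assumption on equations of lower degree. Part (ii) shows that $N$ constraints of degree $L$ with bounded overlap give at least order $N^{1/L}$ terms.

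### 5.2. Application: The worst case for $N$ quadratic constraints

#### 5.2.1. A bound for all models

**Proposition 5.2.** *There is an absolute constant $C$ such that every monomial model satisfies $N_2\le C\kappa_\ell^{\,2+1/\ell}$ for $\ell\in\{2,4\}$.*

*Proof.* Take a cover with $q=\kappa_\ell$. Call the variables in $\mathcal B_1$ heavy and the others light. There are at most $q^2$ products of two heavy variables. There are also at most $q^2$ ambiguous products of two light variables, since these lie in $\mathcal B_2$.

Within each $\sim$-class of degree two, pair off the monomials $ub$ with $u$ heavy and $b$ light, leaving at most one unpaired. Let $e$ be the number of pairs. Each class contributes its size minus one to $N_2$, so

$$N_2\le2q^2+2e.\tag{9}$$

We may assume that $e>0$. Regard a pair $ub\sim u'b'$ as an edge between $u$ and $u'$. Since the variables have distinct weights, $u\ne u'$ and $b\ne b'$. We obtain a multigraph on at most $q$ vertices, with adjacency matrix $\mathbf M$. Its largest eigenvalue is at least $2e/q$, so $(2e/q)^\ell\le\operatorname{tr}\mathbf M^\ell$. By (9), it suffices to prove that

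$$\operatorname{tr}\mathbf M^\ell=O(q^{\ell+1}).\tag{10}$$

Give the step from $u$ to $u'$ along the edge $ub\sim u'b'$ the *tail label* $b$ and the *head label* $b'$. A step is determined by its starting vertex and its tail label. It satisfies $w(u')-w(u)=w(b)-w(b')$. Along a closed walk, the product of the tail labels is therefore equivalent to the product of the head labels.

*Walks of length two.* Consider a closed walk from $u$ that uses two different edges. Its first tail label differs from both head labels. The product of its tail labels is thus ambiguous and lies in $\mathcal B_2$. Since the ordered tail labels determine the walk, $\sum_vM_{uv}(M_{uv}-1)\le2q^2$. Hence

$$\sum_vM_{uv}^2\le5q^2,\qquad M_{uv}\le3q.\tag{11}$$

This proves (10) for $\ell=2$. The bounds (11) hold for $\ell=4$ as well.

*Walks of length four with equal label products.* Let $b_i$ and $b_i'$ be the tail and head labels of step $i$. If the products are equal, then $b_i'=b_{\sigma(i)}$ for a permutation $\sigma$ of $[4]$. Fix $\sigma$, and suppose that it has $c$ cycles.

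The increments of the vertex weights sum to zero over each cycle. Beyond the closure of the walk, these are $c-1$ independent linear conditions on the four vertex weights. There are thus at most $q^{5-c}$ vertex sequences. Given the vertices, one step in each cycle determines the other steps of that cycle. By (11), there are at most $q^{5-c}(3q)^c=O(q^5)$ such walks.

*Walks of length four with different label products.* The product of the tail labels is now ambiguous and contains no heavy variable. So the tail labels in some set $J$ of at least two positions multiply to a member of $\mathcal B_{|J|}$. There are $O(q^{|J|})$ choices for these labels. We claim that each choice is compatible with $O(q^{5-|J|})$ walks.

If $|J|=4$, the starting vertex determines the walk. If $|J|=3$, there are at most $q$ starting vertices for the three prescribed steps, and at most $3q$ choices for the last step. If $J$ consists of two adjacent positions, there are at most $q$ starting vertices, and every entry of $\mathbf M^2$ is at most $5q^2$ by (11). If $J$ consists of two opposite positions, the labels define partial maps $\phi,\psi$ on the vertices. The number of walks is then

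$$\sum_{u,v}M_{\phi(u),v}\,M_{\psi(v),u}\le5q^3,$$

by the Cauchy–Schwarz inequality and (11). This proves the claim, and hence (10) for $\ell=4$. □

#### 5.2.2. Extremal models

**Proposition 5.3.** *Let $L\ge2$, $\ell=2\lfloor L/2\rfloor$ and $h=\mu^\ell$, where $\mu$ is a positive integer. The model (3), with $\delta$ ranging over the odd positive integers below $2h$, satisfies*

$$N_2\ge\mu^{2\ell+1},\qquad\kappa_L\le3\mu^\ell.$$

*Proof.* There are $h^2\mu$ constraints $u_{k+\delta}b_{\delta,i}=u_kc_{\delta,i}$ with $0\le k<h$. They have distinct weights and are therefore independent.

Let $\mathcal B_1$ consist of the $3h$ variables $u_k$. Consider an ambiguous monomial of degree at most $L$ that contains no $u_k$. Comparing the exponents of $s$ shows that an equivalent monomial contains no $u_k$ either. Cancelling their common factor leaves coprime monomials $m\sim m'$ of some degree $j$ with $2\le j\le L$.

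Now compare the exponents of $v_{\delta,i}$. By coprimality, $m'$ is obtained from $m$ by interchanging every $b_{\delta,i}$ with $c_{\delta,i}$. The exponents of $t$ then give

$$\pm\delta_1\pm\dots\pm\delta_j=0,$$

with one summand for each factor of $m$, whose sign records whether that factor is a $b$ or a $c$. All spacings are odd, so $j$ is even and $j\le\ell$. The signs and the first $j-1$ spacings determine the last spacing. The number of possible $m$ is thus at most $(2\mu)^jh^{j-1}\le(2h)^j$. Taking these monomials as $\mathcal B_j$ completes a cover with $q=3h$. □

#### 5.2.3. Worst-case exponents

Let $r_L(N)$ be the minimum of $R_L$ over all monomial models with at least $N\ge1$ independent quadratic constraints.

**Theorem 5.4.** *We have*

$$r_L(N)=\Theta(N^{2/5})\quad\text{for }L=2,3,\qquad r_L(N)=\Theta(N^{4/9})\quad\text{for }L=4,5.$$

*For every $L\ge2$, with $\ell=2\lfloor L/2\rfloor$, there is a constant $C_L$ such that*

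$$r_L(N)\le C_L\,N^{\ell/(2\ell+1)}.$$

*Proof.* For the upper bound, take $\mu=\lceil N^{1/(2\ell+1)}\rceil$ in Proposition 5.3 and apply Proposition 2.2. For $L\le5$ we have $\ell\in\{2,4\}$. Lemma 1.2, Theorem 4.4 and Proposition 5.2 then give

$$R_L\ge R_\ell\ge\gamma_\ell\kappa_\ell\ge\gamma_\ell\,(N/C)^{\ell/(2\ell+1)}.\qquad\square$$

*Remark 1.* In the extremal models, the rank condition fails long before uniqueness does. Consider an irreducible conic variety that spans $\mathbb C^I$. If $R$ is at most its codimension, the span of $R$ generic points meets the variety only in multiples of those points [4, Section 1.1]. The model (3) has codimension $h\mu+3h-2$. For $h=\mu^2$, it has $N=\Theta(\mu^5)$ quadratic constraints. With $\mathbf S$ of full column rank, generic uniqueness thus holds up to order $N^{3/5}$ terms. The row count allows order $N^{1/2}$ terms, while the quadratic rank condition stops at order $N^{2/5}$.

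*Remark 2.* The number of cubic constraints gives no growing lower bound on $R_3$. Let $u,u',v_n,v_n',y_n$ be free entries, and put $y_n'=uv_nv_n'/(u'y_n)$ for $1\le n\le N$. The integer relations among the weights are generated by those of the $N$ cubic constraints $uv_nv_n'=u'y_ny_n'$. An integer combination whose coefficients have absolute sum at least two has degree at least four. Hence $\{u,u'\}$ covers all ambiguous monomials of degree at most three. Proposition 2.2 gives $R_3\le48$ for every $N$.

## 6. Conclusion

We studied the rank condition of [3] for generic columns of a monomial model, when all constraints of a fixed degree $L$ are used. Up to a factor depending only on $L$, the number of terms it certifies is the covering number of the ambiguous monomials. For $N$ independent quadratic constraints, the worst case has order $N^{2/5}$ in degrees two and three, and order $N^{4/9}$ in degrees four and five. No fixed degree guarantees order $\sqrt N$.

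For $L\ge6$ our bounds do not match. They place the worst-case exponent between $4/9$ and $\ell/(2\ell+1)$, where $\ell=2\lfloor L/2\rfloor$. By Theorem 4.4, closing this gap is a purely combinatorial problem.
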